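# When Identification Implies Recoverability from Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a query that is determined by the distribution of incomplete data can be estimated consistently from those data. The two properties, *identifiability* and *recoverability*, have been treated as one since missingness graphs were introduced. We show that they differ: in a graph with four continuous variables and no latent variables, the joint distribution has an explicit identifying formula but no consistent estimator. We then prove that an overlap condition restores the equivalence in every graph. A single estimator recovers all identifiable queries, without smoothness assumptions and without knowledge of an identifying formula. Finally, we give graphical conditions under which overlap is unnecessary, including a necessary and sufficient condition for recovering the full law.

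## 1 Introduction

Surveys, medical records and rating systems produce data with gaps, and whether an entry is missing often depends on entries that are themselves missing. Mohan, Pearl and Tian [15] described such processes by missingness graphs ($m$-graphs) and called a query *recoverable* if it has a consistent estimator. Their Corollary 1 equates recoverability with *identifiability*: any two models with the same positive observed distribution agree on the query. Later work has taken identifiability as the working definition.

For variables with finitely many values, the equivalence follows from compactness. For measurements such as income or blood pressure, recovery is a nonlinear inverse problem in infinite dimensions, and a unique solution need not be learnable from samples.

### 1.1 Existing Results on Identification and Estimation

Increasingly general sufficient conditions for identification appear in [15, 14, 21, 4, 9]. Nabi, Bhattacharya and Shpitser [17] characterized identifiability of the full law, that is, of the variables together with their missingness indicators. Obstructions to identifying the joint distribution are given in [16, 11]. Estimators are built for particular identifying formulas. A recent general example is the weighting procedure of Guo and Nabi [9], which applies when their identification algorithm succeeds and propensities are bounded away from zero.

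In abstract statistical families, identifiability does not imply consistent estimability [12, 8]. Maclaren and Nicholson [13] raised this concern for graphical models, arguing that identified queries may be ill-posed, and Bellot [3] studies discontinuity under imperfect overlap. Robins and Ritov [18] ruled out *uniformly* consistent estimation when data are missing at random given a continuous covariate (see also [1]). Neither discontinuity nor lack of uniformity, however, rules out a consistent estimator.

Two questions remain. Can a query be identifiable in an $m$-graph and have no consistent estimator at all? If so, what must be added to identifiability, whatever the graph and however identification was proved?

Section 2 sets up the model. Section 3.1 answers the first question affirmatively (Theorem 1). Section 3.2 contains our main result, that overlap suffices in every graph (Theorem 2). Section 3.3 removes overlap for two classes of graphs (Theorems 3 and 4). Section 4 concludes, and the longer proofs are in the Appendix.

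## 2 Graphical Representation and Assumptions

### 2.1 Missingness Graphs and Their Models

An $m$-graph $G$ is a DAG on $V\cup U\cup R$. The variables $V$ are fully observed ($V_o$) or partially observed ($V_m$), and the variables $U$ are latent. Each $X\in V_m$ has an indicator $R_x\in R$, equal to $0$ when $X$ is observed and $1$ otherwise. Indicators have no children in $V\cup U$. We leave proxy nodes implicit.

Each variable in $V\cup U$ has a fixed range, either a finite set with at least two values or the interval $(0,1)$. Real-valued variables are included by a change of scale. Let $\mu$ be the product of the uniform probability measures on these ranges. The symbol $\|\cdot\|$ denotes the $L^1(\mu)$ norm, summed over indicator values.

A *law* is a probability density $p(v,u,r)$. Its *observed law* is $q(v_r,r)=p(v_r,r)$, where $v_r$ lists the variables observed under pattern $r$. A *model* is a law that factorizes according to $G$ and has $q(\cdot,r)>0$ almost everywhere (a.e.) for every $r$. This is the condition $P(O)>0$ in Corollary 1 of [15]. We write $\mathcal M$ for the set of models.

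If $W_1,W_2,\dots$ is a topological order of the nodes, factorization is equivalent to the following identities between margins:

$$p(w_{\le i})\,p(pa_i)=p(w_{<i})\,p(w_i,pa_i)\quad\text{a.e., for all } i. \tag{1}$$

**Definition 1** (Overlap). *A law has overlap $\delta>0$ if $p(v,u)\le p(v,R=0)/\delta$ a.e. The set of models with overlap $\delta$ is $\mathcal M_\delta$.*

Without latent variables this is the usual condition $P(R=0\mid v)\ge\delta$. If $U$ has $k$ joint values, it follows from $P(R=0\mid v)\ge k\delta$. For continuous latent variables it also requires $p(u\mid v)$ to be bounded.

### 2.2 Taxonomy of Obstructions

An edge $X\to R_x$ is *self-censoring*. A configuration $X\to R_y\leftarrow R_x$ is a *colluder* [4]. Borrowing a word from Example 5 of [15], we call $X_1,\dots,X_k\in V_m$ a *deadlock* if each $X_i$ is a parent of the indicator of $X_{i+1}$, cyclically, with $k\geq1$.

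**Definition 2** (Gridlock). *A nonempty set $T\subseteq V_m$ is a gridlock if*

1. *its indicators $R_T$ are pairwise adjacent;*
2. *each indicator in $R_T$ has a parent in $T$;*
3. *exactly one member of $T$ has no parent in $T$.*

A gridlock of size one is a self-censoring edge. A gridlock of size two without self-censoring is the criss-cross of [16]. Both destroy identifiability of $P(V)$. We will see that a gridlock of size three can leave identifiability intact.

## 3 Recoverability

A query is a conditional density $Q(p)=p(y\mid x)$, for disjoint sets $Y\subseteq V\cup R$ and $X\subseteq V$. The set $X$ may be empty.

**Definition 3.** *Let $\mathcal P\subseteq\mathcal M$. In $\mathcal P$, the query $Q$ is*

- *identifiable if $q=q'$ implies $Q(p)=Q(p')$ for all $p,p'\in\mathcal P$;*
- *recoverable if there are estimators $\hat Q_n$, based on $n$ independent records, such that $\|\hat Q_n-Q(p)\|\to0$ in probability for each $p\in\mathcal P$;*
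- *stable if $\|q_n-q\|\to0$ implies $\|Q(p_n)-Q(p)\|\to0$ for all $p_n,p\in\mathcal P$.*

We use a minimum-distance estimator in the sense of Wolfowitz [22]. Fix an $L^1$-dense sequence $p^1,p^2,\dots$ in $\mathcal P$. Let $\hat q_n$ be a histogram of the records with mesh tending to zero and $o(n)$ cells. Put

$$\hat p_n=p^{j},\qquad\text{where $j\le n$ is the first minimizer of }\|q^j-\hat q_n\|. \tag{2}$$

This estimator does not depend on the query.

**Lemma 1.** *Recoverable queries are identifiable. Stable queries are recovered by $Q(\hat p_n)$.*

*Proof.* Models with the same observed law generate the same samples, which gives the first claim. The histogram's $L^1$ bias tends to zero for every density, and its expected stochastic error is at most $\sqrt{\#\text{cells}/n}$. The observed law of $\hat p_n$ is within $2\|\hat q_n-q\|+\min_{j\le n}\|q^j-q\|$ of $q$. This tends to zero in probability, and stability gives the second claim. $\square$

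### 3.1 Identifiable Queries That Are Not Recoverable

| Node | $X$ | $Y$ | $Z$ | $R_x$ | $R_z$ | $R_y$ |
|---|---|---|---|---|---|---|
| Parents | $C$ | $C,X$ | $C,Y$ | $C,Z$ | $C,Y,R_x$ | $C,X,R_x,R_z$ |

Figure 1: An $m$-graph with a fully observed root $C$ and the gridlock $\{X,Y,Z\}$.

**Example 1.** In Figure 1, $P(C,X,Y,Z)$ is identifiable in $\mathcal M$. We condition on $C$ throughout and omit it. Since $R_y\perp\!\!\!\perp Y\mid X,R_x,R_z$,

$$p(x,y,R_x=0)=\sum_{r_z}\frac{p(x,y,R_x=0,r_z,R_y=0)}{P(R_y=0\mid x,R_x=0,r_z)},$$

and the right side is observable. Since $Z\perp\!\!\!\perp (X,R_y,R_z)\mid Y,R_x$, the observable density $g_r(z\mid y)=p(z\mid y,R_x=r,R_y=R_z=0)$ equals $p(z\mid x,y,R_x=r)$. Hence $p(x,y,z,R_x=0)$ is identified.

We finish with an odds-ratio argument of the kind used in [4, 17]. Let $o(z)=P(R_x=1\mid z)/P(R_x=0\mid z)$. For a.e. fixed $y$, the ratio $\kappa(z)=g_1(z\mid y)/g_0(z\mid y)$ is proportional to $o(z)$. The constant is determined by $P(R_x=1)$, so

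$$p(x,y,z)=p(x,y,z,R_x=0)\left(1+\frac{P(R_x=1)\,\kappa(z)}{\int\kappa(z')\,p(z',R_x=0)\,dz'}\right). \tag{3}$$

All denominators are positive because $q>0$.

The next theorem shows that neither (3) nor any other procedure yields a consistent estimator.

**Theorem 1.** *Let $T$ be a gridlock of continuous variables in an $m$-graph. Suppose a continuous $C\in V_o$ is a parent of every node in $T\cup R_T$. Then, for any $X\in T$, no estimator of $P(X<1/2)$ is consistent at every model in $\mathcal M$.*

Proof: See Appendix 5.1.

A gridlock can hide a sizeable subpopulation whose records are almost always blank. The proof alternates between models with and without such a subpopulation, and converges to one fixed model at which the estimator errs at infinitely many sample sizes.

**Corollary 1.** *In Figure 1 with continuous variables, $P(V)$ is identifiable but not recoverable in $\mathcal M$.*

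*Proof.* Example 1 gives identifiability. A consistent estimator of $P(V)$ would give one of $P(X<1/2)$, contradicting Theorem 1. $\square$

Thus the two-model criterion in Corollary 1 of [15] does not extend to continuous variables. All models used in the proof have strictly positive densities, and in Figure 1 at least 12% of their records are complete.

### 3.2 Recoverability under Overlap

**Theorem 2.** *For every $m$-graph, query $Q$ and $\delta>0$, the following are equivalent in $\mathcal M_\delta$:*

1. *$Q$ is identifiable;*
2. *$Q$ is stable;*
3. *$Q$ is recoverable.*

*The estimator (2) recovers all such queries simultaneously.*

The natural strategy is to take a sequence that violates stability and pass to a limit that violates identifiability. The usual limits do not work.

**Example 2.** Let $X,Y$ be fully observed, independent and uniform. Let $R_1,R_2$ be independent given $(X,Y)$, with $P(R_i=0\mid x,y)=\frac12+\frac14\sin(2\pi nxy)$. No subsequence converges in $L^1$. In the weak limit, each indicator is $0$ with conditional probability $1/2$, but both are $0$ with conditional probability $9/32$. The weak limit therefore violates the graph. A faithful limit is obtained by replacing $nxy$ with $x+y$, which retains the limiting joint distribution of the *values* of all margins.

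Such a replacement always exists. For a finite set $I$, an integrable $f:(0,1)^I\to\mathbb R^k$ and $A\subseteq I$, let $E_Af$ integrate out the coordinates outside $A$. Regard $Mf=(E_Af)_{A\subseteq I}$ as a random vector under Lebesgue measure. We abbreviate "uniformly integrable" to UI.

**Lemma 2** (Realization). *If $(f_n)$ is UI, there is an integrable $f:(0,1)^I\to\mathbb R^k$ such that $Mf_n\to Mf$ in distribution along a subsequence.*

Proof: See Appendix 5.2.

The proof first takes a limit through exchangeable arrays, as in the theory of graph and hypergraph limits [6, 2, 7]. That limit has a coordinate for every *subset* of variables, so it is not a law on the nodes of $G$. We remove the extra coordinates by additive secret sharing among the members of each subset.

Let $\Delta(p)$ be the $L^1$ distance from a law $p$ to the laws that factorize according to $G$.

**Lemma 3.** *Let $Q$ be identifiable in $\mathcal P$, where $\mathcal P$ is $\mathcal M$ or $\mathcal M_\delta$. Let $(p_n)$ and $(p'_n)$ be UI sequences of laws with positive observed laws, and with overlap $\delta$ in the second case. Suppose that*

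$$\|q_n-q'_n\|+\Delta(p_n)+\Delta(p'_n)\to0$$

*and that, for every $r$,*

$$\lim_{t\downarrow0}\,\limsup_n\,\mu\{q_n(\cdot,r)<t\}=0. \tag{4}$$

*Then $\|Q(p_n)-Q(p'_n)\|\to0$.*

*Proof.* It suffices to prove the conclusion along a further subsequence of any subsequence. Let $I$ be the set of continuous variables. View $(p_n,p'_n)$ as a vector-valued function on $(0,1)^I$, with components indexed by the choice of law and the values of the finite nodes. Lemma 2 gives $(p,p')$ such that all margins of $(p_n,p'_n)$ converge jointly in distribution to those of $(p,p')$.

Any closed relation among margins that holds a.e. for every $n$ holds in the limit. Hence $p$ and $p'$ are laws, with overlap $\delta$ if required. Replacing $p_n$ by a factorizing law within distance $\Delta(p_n)+1/n$ does not change the limit in distribution. So $p$ satisfies (1), and so does $p'$. Also $q=q'$, because $q_n-q'_n\to0$ in measure, and $q>0$ a.e. by (4) and the portmanteau theorem. Therefore $p,p'\in\mathcal P$, and identifiability gives $Q(p)=Q(p')$.

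The margins $p(x)$ and $p'(x)$ are positive. By the continuous mapping theorem, $D_n=p_n(y\mid x)-p'_n(y\mid x)$ tends to zero in measure. For $t>0$,

$$\|D_n\|=2\|D_n^+\|\le2\mu\{p_n(x)<t\}+2\big\|\min\{D_n^+,\ p_n(x,y)/t\}\big\|.$$

The last term tends to zero, since margins of a UI sequence are UI. The first has limit superior at most $2\mu\{p(x)\le t\}$, which vanishes as $t\downarrow0$. $\square$

*Proof of Theorem 2.* By Lemma 1, only $1\Rightarrow2$ remains. Let $p_n,p\in\mathcal M_\delta$ with $\|q_n-q\|\to0$. The sequence $q_n(\cdot,0)$ converges in $L^1$, so it is UI. Since $p_n(v,u,r)\le q_n(v,0)/\delta$, the sequence $(p_n)$ is UI as well. Apply Lemma 3 to the constant sequence $p$ and the sequence $(p_n)$. $\square$

Identification also protects against small errors in the graph.

**Corollary 2** (Robustness). *Let $Q$ be identifiable in $\mathcal M_\delta$. There is a function $\omega$, with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, such that*

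$$\|Q(p)-Q(p')\|\le\omega\big(\|q-q'\|+\Delta(p)+\Delta(p')\big)$$

*for all laws $p,p'$ with overlap $\delta$ and $\delta\le q,q'\le1/\delta$.*

*Proof.* These laws are bounded by $\delta^{-2}$ and satisfy (4), so Lemma 3 applies to any sequence of pairs for which the argument of $\omega$ tends to zero. $\square$

A probability table is a step density. If $Q$ is identifiable with continuous ranges, the same $\omega$ therefore serves for categorical variables with *any number of categories*.

**Corollary 3** (Causal queries). *For disjoint $X,Y\subseteq V$, Theorem 2 holds for $Q=P(y\mid do(x))$ in the class of models in $\mathcal M_\delta$ with $p(u\mid v)\ge\delta$. The extra condition is vacuous without latent variables.*

Proof: See Appendix 5.3.

The proof of Theorem 2 has three further consequences.

- If all ranges are finite, every sequence of laws is UI, so overlap is not needed.
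- The theorem remains true if models are required to be positive on complete cases only, as in Definition 1 of [15].
- The identities (1) may be replaced by those for any list of conditional independencies. Hence, if $Q$ is identified by the $d$-separations among $V\cup R$ alone, it is recoverable under $P(R=0\mid v)\ge\delta$ with no condition on the latent variables.

### 3.3 Graphical Conditions That Replace Overlap

Overlap was used only to stop the laws $p_n$ from concentrating mass on vanishing sets. Many graphs prevent this by themselves.

**Theorem 3.** *If $G$ has no latent variables and no deadlock, every query that is identifiable in $\mathcal M$ is stable and recoverable in $\mathcal M$.*

Proof: See Appendix 5.4.

Theorem 3 permits colluders. The next theorem permits deadlocks.

**Theorem 4** (Recoverability of the full law). *Suppose no indicator has a latent parent. Then $P(V,R)$ is recoverable in $\mathcal M$ if and only if $G$ has no self-censoring edge and no colluder. In that case it is stable.*

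Proof: See Appendix 5.5.

The criterion is the one that characterizes identifiability in [17], and a continuity property of its identifying functional for strictly positive mechanisms appears in [20]. The point of Theorem 4 is that a consistent estimator exists with no smoothness and no uniform lower bound on propensities. In particular, Theorem 2 of [15] holds in $\mathcal M$ for continuous variables, in the original sense of recoverability. The graph in Figure 1 has exactly one colluder, so a single colluder can separate the two notions for $P(V)$.

## 4 Conclusions

Identifiability and recoverability are different properties of an $m$-graph, and a gridlock can destroy the second while preserving the first. Under overlap they coincide in every graph. Any future identification argument, constructive or not, therefore comes with a consistent estimator under overlap. For bounded observed densities it also comes with a robustness guarantee that does not depend on the number of categories.

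The results assume densities, and the estimator in Theorem 2 uses a known $\delta$. It is not computationally efficient, and the proof gives no explicit form for $\omega$. We leave open whether the bound on continuous latent variables can always be removed, and exactly which identifiable queries are recoverable without overlap.

## 5 Appendix

### 5.1 Proof of Theorem 1

Put $k=|T|$, $b=2^{-k-1}$ and $\theta=P(X<1/2)$. We first work on the subgraph induced by $T\cup R_T$. Let $p^0$ make all its nodes independent and uniform, so that $q^0\equiv2^{-k}$ and $\theta(p^0)=1/2$.

**Lemma 4.** *There are strictly positive factorizing laws $p^\alpha$ and numbers $\eta_\alpha>0$ such that, as $\alpha\downarrow0$,*

$$q^\alpha\ge(1-\eta_\alpha)\,q^0,\qquad\eta_\alpha\to0,\qquad\theta(p^\alpha)\to(1+b)/2.$$

*Proof.* Define a distribution on patterns by $\rho(\mathbf 1)=b/(1-b)$ and $\rho(r)=2^{-k}/(1-b)$ for $r\ne\mathbf 1$. The conditional probabilities of each coordinate under $\rho$ are at least $1/3$. Let $0<\alpha\le b$ and $J=(0,\alpha^{2k})$. For every node except the root of $T$, designate one parent in $T$.

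Draw each variable uniformly from $J$ with probability $\beta$, and uniformly from $(0,1)$ otherwise. Take $\beta=b$ for the root. For the other variables take $\beta=1-\alpha$ if the designated parent is in $J$, and $\beta=\alpha$ if it is not.

Draw the indicators in topological order. If the designated parent is in $J$, the indicator is $1$ with probability $1-\alpha$. Otherwise it follows $\rho$, conditionally on the earlier indicators. Definition 2 supplies all the edges used.

Each of the $2k$ factors is at least $\alpha$, and the factor of a variable lying in $J$ is at least $\alpha^{1-2k}$. So $p^\alpha(v,r)\ge1$ if some variable is in $J$. If none is and $r\neq\mathbf 1$, then $p^\alpha(v,r)=(1-\alpha)^{k-1}2^{-k}$. This proves the domination for $r\ne\mathbf 1$.

As $\alpha\downarrow 0$, the event that all variables are in $J$ and $R_T=\mathbf 1$ has probability tending to $b$. The event that none is in $J$ has probability tending to $1-b$, and on it the variables are uniform outside $J$ and the pattern follows $\rho$. Hence $P(R_T=\mathbf 1)\to2b=2^{-k}$, which handles the remaining pattern, and $\theta\to b+(1-b)/2$. $\square$

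We now use a diagonal argument, a standard route to inconsistency (compare [12, 5]). A *schedule* is a measurable map $c\mapsto p_c$ with countably many values, each a strictly positive factorizing law on $T\cup R_T$. It defines a model of $G$: let $C$ be uniform, use $p_c$ given $C=c$, and make all other nodes independent and uniform.

Suppose $\hat\theta_n$ is consistent, and let $H_n$ be the event $\hat\theta_n>1/2+b/4$. We construct schedules $M_j$, decreasing sets $B_j$ and increasing integers $n_j$ such that $M_j$ equals $p^0$ on $B_j$ and

$$\mu(B_j)>1-b/8,\qquad P_{M_j}(H_{n_i})>1/2\quad(i<j). \tag{5}$$

Start with $B_1=(0,1)$. Note that for fixed $n$, the probability of $H_n$ is $L^1$-continuous in the observed law.

*Step 1: insert the hidden subpopulation.* Let $M'_j$ replace $p^0$ by $p^\alpha$ on $B_j$, and write $\eta=\eta_\alpha$. For small $\alpha$, the probability inequalities in (5) persist and $(1-\eta)\mu(B_j)>1-b/8$. Moreover

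$$\theta(M'_j)\ge\mu(B_j)\,\theta(p^\alpha)>1/2+b/4,$$

because $(1-b/8)(1+b)/2>1/2+b/4$. Consistency at $M'_j$ gives $n_j$, larger than its predecessors, with $P_{M'_j}(H_{n_j})>1/2$.

*Step 2: remove it again.* By Lemma 4, $q^\alpha=(1-\eta)q^0+\eta s$ for a density $s$ on records. The uniform distribution on a box in a single pattern is the observed law of a product law, and every product law is an $L^1$ limit of strictly positive ones. Since step functions are dense, $s$ is a limit of finite mixtures of observed laws of strictly positive product laws.

We can thus approximate $q^\alpha$ arbitrarily well by a finite mixture $\bar q=\sum_{l\ge0}\lambda_lq^{(l)}$. Here $p^{(0)}=p^0$, $\lambda_0=1-\eta$, and each $p^{(l)}$ is a strictly positive product law. Choose $\bar q$ so close that $H_{n_1},\dots,H_{n_j}$ still have probability above $1/2$ when $\bar q$ replaces $q^\alpha$ on $B_j$.

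Partition $[0,1)$ into intervals of lengths $\lambda_l$. Define $M_{j+1}$ on $B_j$ by $p_c=p^{(l)}$ when the fractional part of $Nc$ lies in the $l$-th interval, and leave the schedule unchanged elsewhere. Let $B_{j+1}$ be the part of $B_j$ with $l=0$.

For bounded measurable $\psi$ and bounded $1$-periodic functions $e_i$,

$$\int\psi(c_1,\dots,c_n)\prod_ie_i(Nc_i)\,dc\ \longrightarrow\ \int\psi\,dc\ \prod_i\int_0^1e_i\qquad(N\to\infty).$$

This holds for indicators of boxes and extends by $L^1$ approximation. Expand each $P_{M_{j+1}}(H_{n_i})$ over the mixture components and integrate out everything except the values of $C$. The display shows that it converges to its value under $\bar q$, and that $\mu(B_{j+1})\to(1-\eta)\mu(B_j)$. For large $N$, (5) therefore holds with $j+1$ in place of $j$.

*The limit.* Let $M_\infty$ equal $p^0$ on $B_\infty=\bigcap_jB_j$. Elsewhere, let it keep the value assigned when $c$ left the sets $B_j$. This is a schedule, and it differs from $M_j$ only on $B_j\setminus B_\infty$, whose measure tends to zero. Hence $P_{M_\infty}(H_{n_i})\ge1/2$ for every $i$. But $\mu(B_\infty)\ge1-b/8$ gives $\theta(M_\infty)\le1/2+b/8$, contradicting consistency at $M_\infty$. $\square$

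### 5.2 Proof of Lemma 2

We use the Aldous–Hoover theorem [10, Corollary 7.23]. Let $(Y_a)_{a\in\mathbb N^I}$ be an array of random vectors whose distribution is invariant under separate permutations of each index. Then it has the distribution of

$$\Big(\Phi\big((\xi_{S,a_S})_{S\subseteq I}\big)\Big)_{a\in\mathbb N^I} \tag{6}$$

for a measurable $\Phi$ and independent uniform variables $\xi_{S,a_S}$.

If $I$ is empty, the lemma is the Bolzano–Weierstrass theorem. Assume $I\neq\emptyset$.

*Step 1: a limiting array.* Take independent uniform $\zeta_{i,l}$ for $i\in I$ and $l\in\mathbb N$. Put $Y^n_a=Mf_n\big((\zeta_{i,a_i})_{i\in I}\big)$, with components $Y^n_a(A)$ for $A\subseteq I$. The entries are bounded in $L^1$, so a subsequence of the arrays converges in distribution to an array $Y$. This array inherits the permutation invariance, and its diagonal entries $Y_{(l,\dots,l)}$ are i.i.d. Its entries are integrable by Fatou's lemma. Represent $Y$ by (6), with components $\Phi_A$.

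*Step 2: margins survive.* Fix $A$, and let $a(l)$ equal $1$ on $A$ and $l$ outside $A$. Given $(\zeta_{i,1})_{i\in A}$, the vectors $Y^n_{a(l)}(I)$ are i.i.d. with mean $Y^n_{\mathbf 1}(A)$. Truncation at level $K$ gives

$$\mathbb E\,\Big|Y^n_{\mathbf 1}(A)-\frac1N\sum_{l\le N}Y^n_{a(l)}(I)\Big|\le\frac K{\sqrt N}+2\sup_m\int_{|f_m|>K}|f_m|.$$

By Fatou's lemma, the same bound holds for $Y$. By UI, the averages for $Y$ converge in $L^1$ to $Y_{\mathbf 1}(A)$.

In (6), the entries $Y_{a(l)}$ share their arguments indexed by $S\subseteq A$, and have independent arguments for $S\not\subseteq A$. The conditional law of large numbers therefore yields

$$\Phi_A(w)=\int\Phi_I(w)\prod_{S\not\subseteq A}dw_S\quad\text{for a.e. } w=(w_S)_{S\subseteq I}. \tag{7}$$

Given $\xi_\emptyset$, the diagonal entries are i.i.d. with the distribution of $\Phi(\xi_\emptyset,\cdot)$. They are also i.i.d. unconditionally. Comparing limits of their empirical distributions shows that $\Phi(w_\emptyset,\cdot)$ is distributed as $Y_{\mathbf 1}$ for a.e. $w_\emptyset$. Fix such a $w_\emptyset$ at which (7) also holds a.e. for every $A$.

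*Step 3: secret sharing.* By splitting binary digits, identify each $x_i\in(0,1)$, up to null sets, with a family $(x_{i,S})_{S\ni i}$ of independent uniform shares. For nonempty $S$ put

$$w_S(x)=\sum_{i\in S}x_{i,S}\pmod 1,\qquad f(x)=\Phi_I(w(x)).$$

Condition on $x_A$. The coordinates $w_S$ with $S\subseteq A$ are then fixed. Every $S\not\subseteq A$ contains some $i\notin A$, and the share $x_{i,S}$ occurs in no other sum. So the remaining coordinates are independent and uniform. By (7), $E_Af=\Phi_A\circ w$ a.e. for every $A$. Thus $Mf=\Phi\circ w$ is distributed as $Y_{\mathbf 1}$, the limit of $Mf_n$. $\square$

### 5.3 Proof of Corollary 3

For a model in this class, let $g=\prod_{W_i\in(V\cup U)\setminus X}p(w_i\mid pa_i)$ be the truncated factorization. It has $\mu$-integral one, and $Q$ is its $(x,y)$-margin.

Take the two sequences from the proof of Theorem 2 and pass to the limit as in Lemma 3. The inequality $p(v,u)\ge\delta p(v)$ survives, so both limits belong to the class and have positive densities on $V\cup U$. By the continuous mapping theorem, $g_n$ and $g'_n$ converge in distribution to the truncated factorizations of the limits. All these functions are nonnegative with mean one, so $(g_n)$ and $(g'_n)$ are UI along the subsequence.

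Apply Lemma 2 again, now to $(p_n,p'_n,g_n,g'_n)$. The identities $g\prod_ip(pa_i)=\prod_ip(w_i,pa_i)$ survive, so the new limits $g,g'$ are again the truncated factorizations of two models with the same observed law. By identifiability, their $(x,y)$-margins agree. Hence $Q(p_n)-Q(p'_n)\to0$ in measure, and in $L^1$ by UI. This proves stability, and Lemma 1 applies unchanged. $\square$

### 5.4 Proof of Theorem 3

Let $p_n,p\in\mathcal M$ with $\|q_n-q\|\to0$. By Lemmas 1 and 3, it suffices to show that $p_n(v)$ is UI.

Since there is no deadlock, we can number $V_m=\{X_1,\dots,X_m\}$ so that the partially observed parents of $R_j$ are among $X_1,\dots,X_{j-1}$. We show by induction that $p_n(v_o,x_1,\dots,x_j)$ is UI. For $j=0$ it is a margin of $q_n$.

For the inductive step, write $w=(v_o,x_1,\dots,x_{j-1})$. Let $\mathcal R$ be the set of patterns with $r_1=\dots=r_j=0$, and put

$$h_n(w)=\min_{r\in\mathcal R}\frac{q_n(w,r)}{p_n(w)}.$$

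For $i\le j$ and $r\in\mathcal R$, the factor $P_n(R_i=0\mid pa_i)$ depends on $v$ only through $w$. All other indicator factors are at most one, so $q_n(w,r)\le p_n(w)P_n(R_i=0\mid pa_i)$. Thus each of these $j$ factors is at least $h_n(w)$.

The product of the other indicator factors sums to one over $\mathcal R$, being a truncated factorization. Hence $P_n(R\in\mathcal R\mid v)\ge h_n(w)^j$. For every measurable $B$ and $t>0$, it follows that

$$\int_Bp_n(w,x_j)\,d\mu\le\int_{\{h_n<t\}}p_n(w)\,d\mu+t^{-j}\int_Bq_n(w,x_j,R\in\mathcal R)\,d\mu. \tag{8}$$

By Markov's inequality,

$$\mu\{h_n<t\}\le\sqrt t+\sum_{r\in\mathcal R}\mu\{q_n(w,r)<\sqrt t\}.$$

The limit superior of the right side vanishes as $t\downarrow0$, because $q>0$. By the inductive hypothesis, the first term of (8) is small for small $t$ and all large $n$. For that $t$, the second term is uniformly small when $\mu(B)$ is small, since its integrand converges in $L^1$. This proves UI. $\square$

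### 5.5 Proof of Theorem 4

*(Necessity.)* We use the constructions behind [15, 4, 17]. Start with all nodes independent and uniform, and take a nonzero $\phi(x)$ with mean zero and $|\phi|\le1/2$. For $X\to R_x$, change $p(x,R_x=1)$ to $(1+\phi(x))/2$. For $X\to R_y\leftarrow R_x$, change $P(R_y=0\mid x,R_x=1)$ to $(1+\phi(x))/2$. In both cases the full law changes and the observed law does not.

*(Sufficiency.)* Number the indicators topologically, so that $p(v,r)=p(v)\prod_iP(r_i\mid pa_i)$. Every factor is positive a.e. Indeed, fix values for $R_i$ and its indicator parents, and set all other indicators to $0$. The parents of $R_i$ in $V$ are then observed, so $P(r_i\mid pa_i)$ is a factor of $q(\cdot,r)>0$.

Let $p_n,p\in\mathcal M$ with $\|q_n-q\|\to0$. We prove that $p_n(v,r)\to p(v,r)$ in $L^1$, by induction on $r$ in lexicographic order. The case $r=0$ is immediate. Let $r\ne0$, and put $T=\{i:r_i=1\}$, $l=\max T$ and $s=(r_1,\dots,r_{l-1})$.

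*Step 1: $p_n(\cdot,r)$ is UI.* All patterns beginning with $(s,0)$ precede $r$. So $a_n(v)=p_n(v,s,R_l=0)$ converges in $L^1$ to $a=p(v,s,R_l=0)>0$. Let $o_n(v)$ be the odds of $R_l=1$ given $(v,s)$. Then

$$p_n(v,r)\le p_n(v,s,R_l=1)=a_no_n.$$

Suppose first that some $R_t$ with $t\in T\setminus\{l\}$ is not a parent of $R_l$. Changing $s_t$ to $0$ gives a prefix $s'$ with the same odds $o_n$, and all patterns beginning with $s'$ precede $r$. Hence $o_n$ converges in measure to the odds under $p$, and $a_no_n\to p(v,s,R_l=1)$ in measure. The integrals also converge, since they are observed probabilities. Scheffé's lemma gives $L^1$ convergence, and therefore UI.

Suppose instead that all these $R_t$ are parents of $R_l$. Then no $X_t$ with $t\in T$ is a parent of $R_l$, so $o_n$ depends only on $v_r$. Let $D_n=\{o_n>K\}$. Outside $D_n$ we have $p_n(v,r)\le Ka_n$, which is UI. Also $\int_{D_n}a_n\le1/K$ and $a>0$, so $\limsup_n\mu(D_n)\to0$ as $K\to\infty$. Because $D_n$ is determined by $v_r$,

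$$\int_{D_n}p_n(v,r)\,d\mu=\int_{D_n}q_n(v_r,r)\,d\mu .$$

This is small for large $K$ and $n$, since $(q_n)$ is UI. So UI holds in this case too.

*Step 2: convergence.* Write $1_S$ for the pattern with missing set $S$. As in the log-linear argument of [19], consider

$$h=\prod_{S\subseteq T}p(v,1_S)^{(-1)^{|T\setminus S|}}.$$

For $t\in T$, group the terms into ratios $p(v,1_{S\cup\{t\}})/p(v,1_S)$. These involve only the factors of $R_t$ and its children, none of which depends on $x_t$. Hence $h$ is a function of $v_r$.

Thus $p(v,r)=F(v)h(v_r)$, where $F$ is a product of powers of densities at earlier patterns. Likewise $p_n(v,r)=F_nh_n$, and $F_n/F\to1$ in measure by induction. Choose $\varepsilon_n\to0$ so slowly that $A_n=\{|F_n/F-1|\le\varepsilon_n\}$ has measure tending to one. Put $c_n=h_n/h$. Step 1 gives

$$p_n(\cdot,r)-p(\cdot,r)=(c_n-1)\,p(\cdot,r)\,\mathbf 1_{A_n}+e_n,\qquad\|e_n\|\to0.$$

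For fixed $v_r$, the first term on the right has constant sign. Its norm therefore equals the norm of its $v_r$-margin, which is at most $\|q_n-q\|+\|e_n\|$. This tends to zero and completes the induction. The full law is stable, and Lemma 1 shows that it is recoverable. $\square$
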